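# Optimal Lipschitz Bounds and Collapse Thresholds for Distributional Gaussian Process Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based out-of-distribution detection requires control over how much each layer of a network can stretch or shrink distances. For distributional Gaussian process (DistGP) layers, Popescu et al. (2022) gave a Lipschitz estimate on an annulus of Wasserstein-2 space, and a sufficient condition for feature collapse under the prior. We determine exactly how far the predictions of a layer at two inputs can differ, given the KL divergence from posterior to prior. The attainable changes in mean and in shape fill an explicit ellipsoid. This holds for all inputs, all widths and all posteriors, Gaussian or not, and it gives the optimal global Lipschitz constant. The proof extends Fathi's symmetrized Talagrand inequality from independent to positively correlated Gaussians. We deduce the exact worst-case separation of features at every depth, a necessary and sufficient condition for collapse to be forced, and the sharp threshold below which residual DistGP networks are bi-Lipschitz.

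**Keywords:** Gaussian Processes, Wasserstein Distance, Lipschitz Continuity, Feature Collapse

## 1. Introduction

A model can flag an outlier by its distance from the training data only if its hidden layers retain information about distance. Liu et al. (2020) call this requirement *distance-awareness* and enforce it through bi-Lipschitz constraints. Popescu et al. (2022) pursue the same goal with networks whose hidden states are Gaussian distributions. Each of their layers applies an affine operator to means and variances, followed by a sparse Gaussian process (GP) with a Wasserstein-2 kernel. In this paper we find the best possible guarantees for such layers. We first review the three lines of work involved.

### 1.1 Smoothness of GP layers

Proposition 1 of Popescu et al. (2022) concerns a scalar sparse Gaussian layer and Gaussian inputs with $0.125\le W_2(\mu,\nu)/\ell^2\le 1$. In the notation of Section 2, its Lipschitz constant is

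$$L_0=\frac{16\sigma^4}{\ell^2}\Big[\,|K_{uu}^{-1}m|^2+\|K_{uu}^{-1}(K_{uu}-S)K_{uu}^{-1}\|\,\Big].\tag{1}$$

The proof works with squared distances and treats the inducing set as a single point.

Global estimates are available for exact GP regression on Euclidean inputs. Lederer et al. (2019) bound the variation of the posterior mean and standard deviation. Curi et al. (2020) show that the standard deviation is 1-Lipschitz in the kernel metric, whatever the data. These arguments use the explicit form of a Gaussian posterior.

### 1.2 Feature collapse in deep GPs

Dunlop et al. (2018) showed that compositions of GP prior samples can degenerate to constants, and Kozdoba and Mannor (2026) found the sharp bandwidth threshold for this. A DistGP network is a different model, since it passes moments between layers rather than samples. For that model, Proposition 3 of Popescu et al. (2022) gives a width-dependent sufficient condition for collapse. All three results concern the prior, so they do not apply to a trained network.

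### 1.3 Transport inequalities

Talagrand (1996) bounded the Wasserstein-2 distance to a Gaussian by relative entropy. Fathi (2018) proved a sharp version for two measures, which is equivalent to the functional Blaschke–Santaló inequality. It corresponds to two *independent* Gaussians, whereas the values of a GP at two inputs have a correlation $\rho>0$.

For correlated Gaussians, the dynamic form of the Schrödinger problem (Gentil et al., 2017) yields $W_2^2\le4\log(1/\rho)\,\mathrm{KL}$; see Conforti and Tamanini (2021, Theorem 1.6). For the squared exponential kernel, this would suffice for the linear bound at the end of (4) below. However, it is not attained by distinct marginals, it diverges as $\rho\to0$, and it does not distinguish a change of mean from a change of uncertainty. We obtain the optimal constants, which are $4(1-\rho)$ for the former and $2(1-\rho^2)$ for the latter.

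### 1.4 Contributions

- We characterize all changes in mean and shape that a DistGP layer can produce with a given KL divergence (Theorem 3). This rests on a sharp transport inequality that we have not found in the literature (Theorem 4).
- We give optimal global constants for sparse Gaussian layers and for affine operators (Propositions 5 and 6).
- We find the exact condition under which every network with given norm and KL bounds collapses, including the critical case and its rate (Proposition 7).
- We find the sharp bi-Lipschitz threshold for residual networks of each depth (Proposition 8).

## 2. Background

This section fixes the model and states the two external theorems that we use. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1 Wasserstein-2 kernels and DistGP layers

For probability measures with finite second moments, $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E|X-Y|^2$ over their couplings. For diagonal Gaussians with mean vectors $m,m'$ and vectors of standard deviations $s,s'$, it equals $|m-m'|^2+|s-s'|^2$. We allow zero variances, so Euclidean inputs are included.

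Let $\mu,\nu$ be measures on $\mathbb R^C$ with marginals $\mu_c,\nu_c$. The kernel of Bachoc et al. (2018), in product form, is

$$k(\mu,\nu)=\sigma^2\rho(\mu,\nu),\qquad \rho(\mu,\nu)=\exp\Big(-\frac1{\ell^2}\sum_{c=1}^C W_2^2(\mu_c,\nu_c)\Big).$$

The sum is at most $W_2^2(\mu,\nu)$, with equality for product measures.

The prior $P$ is the law of $f=(f_1,\dots,f_D)$, whose channels are independent centred GPs with kernel $k$. A *posterior* is any law $Q$ for $f$ with $\mathrm{KL}[Q\|P]<\infty$. The associated layer $F$ sends $\mu$ to the law of $f(\mu)$ under $Q$.

### 2.2 Sparse Gaussian posteriors

Choose inducing points with invertible kernel matrix $K_{uu}$. In each channel independently, give the inducing values a law $\mathcal N(m,S)$ and keep the prior conditional law of the remaining values. The predictive mean and covariance of that channel are

$$K_{fu}K_{uu}^{-1}m,\qquad K_{ff}-K_{fu}K_{uu}^{-1}(K_{uu}-S)K_{uu}^{-1}K_{uf}.\tag{2}$$

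Here $\mathrm{KL}[Q\|P]$ is the sum over channels of $\mathrm{KL}[\mathcal N(m,S)\|\mathcal N(0,K_{uu})]$. It is thus the penalty that the layer contributes to the evidence lower bound.

### 2.3 Entropy and optimal transport

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$.

**Theorem 1 (Theorem 1.1 in Fathi, 2018).** *If $\alpha,\beta$ are probability measures on $\mathbb R^D$ and $\alpha$ is centred, then $W_2^2(\alpha,\beta)\le2\,\mathrm{KL}[\alpha\|\gamma]+2\,\mathrm{KL}[\beta\|\gamma]$.*

The case $\alpha=\gamma$ is Talagrand's inequality.

**Theorem 2 (see Di Marino and Gerolin, 2020; Nutz, 2022).** *Let $\alpha,\beta$ be compactly supported probability measures on $\mathbb R^D$, and let $t>0$. Among their couplings $\eta$, the functional $t\,\mathbb E_\eta\langle X,Y\rangle-\mathrm{KL}[\eta\|\alpha\otimes\beta]$ has a unique maximizer. Its density with respect to $\alpha\otimes\beta$ is $\exp(t\langle x,y\rangle+\varphi(x)+\psi(y))$ for some measurable real functions $\varphi,\psi$.*

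## 3. Sharp Bounds for Distributional GP Layers

### 3.1 Optimal Lipschitz conditions for arbitrary posteriors

Fix two inputs $\mu,\nu$. Let $\Delta\in\mathbb R^D$ be the difference between the means of $F(\mu)$ and $F(\nu)$. Let $w$ be the Wasserstein-2 distance between their centred versions. Then

$$W_2^2(F(\mu),F(\nu))=|\Delta|^2+w^2 .$$

For scalar Gaussian outputs, $w$ is the absolute difference of the predictive standard deviations. Our main result identifies the possible pairs $(\Delta,w)$.

**Theorem 3.** *Suppose $\rho=\rho(\mu,\nu)<1$. Every posterior $Q$ satisfies*

$$\frac{|\Delta|^2}{2(1-\rho)}+\frac{w^2}{1-\rho^2}\;\le\;2\sigma^2\,\mathrm{KL}[Q\|P].\tag{3}$$

*Conversely, every $(\Delta,w)\in\mathbb R^D\times[0,\infty)$ is realized, with equality in (3), by a sparse Gaussian posterior with the two inducing points $\mu,\nu$.*

*In particular, if $\mathrm{KL}[Q\|P]\le\kappa$, then for all inputs*

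$$W_2(F(\mu),F(\nu))\le2\sigma\sqrt{\kappa\,(1-\rho(\mu,\nu))}\le\frac{2\sigma\sqrt\kappa}{\ell}\,W_2(\mu,\nu),\tag{4}$$

*and no smaller Lipschitz constant is valid for all such $Q$.*

The main ingredient is the following inequality. Let $\gamma_\rho$ be the law of a jointly Gaussian pair $(X,Y)$ with both marginals $\gamma$ and cross-covariance $\rho I_D$.

**Theorem 4.** *Let $0\le\rho<1$. Let $\eta$ be a probability measure on $\mathbb R^D\times\mathbb R^D$ with marginals $\alpha,\beta$, where $\alpha$ is centred. Then*

$$W_2^2(\alpha,\beta)\le2(1-\rho^2)\,\mathrm{KL}[\eta\|\gamma_\rho].$$

*The constant is optimal for every $\rho$ and $D$.*

Appendix A contains both proofs.

**Remark.** At $\rho=0$, Theorem 4 is equivalent to Fathi's inequality. The proof of (3) uses only that the kernel is nonnegative with constant diagonal. So (3) also covers Matérn kernels and separate lengthscales per channel. The posterior may be multimodal and may correlate the channels. Neither the width nor the number of inducing points enters the bound.

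### 3.2 Sparse Gaussian layers and affine operators

For a sparse Gaussian posterior, the KL divergence can be replaced by spectral quantities. We state the result for one channel, since squared distances add over independent channels. Let $\lambda_+$ and $\lambda_-$ be the largest and smallest elements of $\{1\}\cup\operatorname{spec}(K_{uu}^{-1}S)$.

**Proposition 5.** *For all inputs $\mu,\nu$,*

$$\Delta^2\le2\sigma^2(1-\rho)\,m^\top K_{uu}^{-1}m,\qquad w^2\le\sigma^2(1-\rho^2)\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2.$$

*If $\rho<1$, then for any prescribed values of $m^\top K_{uu}^{-1}m$ and $0<\lambda_-\le1\le\lambda_+$, some layer attains both bounds. The layer $F$ is globally $L$-Lipschitz with*

$$L^2=\frac{2\sigma^2}{\ell^2}\Big[m^\top K_{uu}^{-1}m+\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2\Big].$$

The proof is in Appendix B.

**Remark.** We compare $L^2$ with the constant (1). We have

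$$m^\top K_{uu}^{-1}m\le\|K_{uu}\|\,|K_{uu}^{-1}m|^2,\qquad \big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2\le(\lambda_+-1)+(1-\lambda_-).$$

Each of the last two terms is at most $\|K_{uu}\|\,\|K_{uu}^{-1}(K_{uu}-S)K_{uu}^{-1}\|$. Hence $L^2\le\|K_{uu}\|L_0/(4\sigma^2)$. With a single inducing point one of these terms vanishes, and $L^2\le L_0/8$ with no restriction to an annulus.

For large inducing sets, (1) is not a valid constant. Take $M$ inducing points, $S=K_{uu}$ and $m=K_{uu}\mathbf 1/M$. Let $M\to\infty$ while all the points approach $\mu$. Then $L_0=16\sigma^4/(\ell^2M)\to0$, but $\Delta\to\sigma^2(1-\rho)>0$.

Exact GP regression has $S\preceq K_{uu}$. In that case Proposition 5 gives $w\le\sigma(1-\sqrt{\lambda_-})\sqrt{1-\rho^2}$, which sharpens the bound $\sigma\sqrt{2(1-\rho)}$ of Curi et al. (2020).

We turn to the affine part of the layer. A matrix $A$, for example a convolution, acts on a diagonal Gaussian by sending its mean $m$ to $Am$ and its vector of variances $v$ to $(A\odot A)v$. Here $\odot$ is the entrywise product.

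**Proposition 6.** *The Wasserstein-2 Lipschitz constant of this map is exactly $\|A\|$.*

The short proof is also in Appendix B. It removes the factor $\sqrt C$ from Proposition 2 of Popescu et al. (2022) and allows any number of outputs.

### 3.3 *Feature collapse* in trained networks

We consider networks with $N$ spatial positions and arbitrary widths. For an input $x$, the state after layer $j$ is a diagonal Gaussian $\mu_j(x)$ with mean $m_j(x)$, starting from $\mu_0(x)=\delta_x$. Layer $j$ has three steps.

1. Apply an affine operator $A_j$ to $\mu_{j-1}(x)$.
2. Evaluate $f\sim Q_j$ on the resulting distribution at each position, and add a linear mean function $B_jm_{j-1}(x)$. Call this random vector $u_j(x)$.
3. Let $\mu_j(x)$ be the diagonal Gaussian with the coordinatewise means and variances of $u_j(x)$.

Fix $a>0$ and $b,\kappa\ge0$. A network is *admissible* if $\|A_j\|\le a$, $\|B_j\|\le b$ and $\mathrm{KL}[Q_j\|P_j]\le\kappa$ at every layer, where $P_j$ is the prior of that layer. For two inputs $x\ne x^*$, define

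$$r_j=\frac{W_2(\mu_j(x),\mu_j(x^*))}{\sqrt N},\qquad \varepsilon=\frac{2\sigma a\sqrt\kappa}{\ell},\qquad \Phi(r)=br+2\sigma\sqrt{\kappa\big(1-e^{-a^2r^2/\ell^2}\big)} .$$

Let $R_0=r_0$ and $R_j=\Phi(R_{j-1})$.

**Proposition 7.**

*(i) Every admissible network has $r_n\le R_n$ for all $n$. For each $r_0>0$, equality holds at all depths for some pair of inputs and some admissible network with one channel and two inducing points per layer. Both statements remain true when the parameters of $\Phi$ depend on the layer.*

*(ii) For $\kappa>0$, we have $r_n\to0$ for all admissible networks and inputs if and only if*

$$b+\varepsilon\le1 .$$

*For $\kappa=0$ the condition is $b<1$. In all cases $R_n\le(b+\varepsilon)^nr_0$. If $\kappa>0$ and $b+\varepsilon=1$, then $R_n\sim\frac{\ell}{a}\sqrt{2/(\varepsilon n)}$.*

*(iii) If the condition in (ii) holds, the widths are bounded and the posteriors are Gaussian, then $|u_n(x)-u_n(x^*)|\to0$ almost surely.*

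Appendix C contains the proof.

**Remark.** The prior studied by Popescu et al. (2022) is the case $\kappa=0$. There, $b<1$ suffices at any bounded width and for any fixed kernel hyperparameters.

For trained networks without mean functions, (i) and the AM–GM inequality give $r_n\le(4\sigma^2a^2\bar\kappa/\ell^2)^{n/2}r_0$, where $\bar\kappa$ is the average KL divergence per layer. At fixed hyperparameters, avoiding exponential collapse therefore requires a total KL penalty that grows linearly with depth.

### 3.4 Distance-awareness of residual networks

Upper bounds alone do not prevent an outlier from being mapped onto an inlier. For lower bounds we consider *residual* networks, meaning admissible networks with $B_j=I$ at every layer. Define

$$\varepsilon_n=\frac1{2\cos\frac{\pi}{n+2}},\qquad c_0=1,\qquad c_j=1-\frac{\varepsilon^2}{c_{j-1}} .$$

**Proposition 8.** *Let $n\ge1$. If $\varepsilon<\varepsilon_n$, then $c_1,\dots,c_n>0$, and every residual network of depth $n$ is bi-Lipschitz:*

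$$r_0\prod_{j=1}^n\big(1-\sqrt{1-c_j}\big)\le r_n\le(1+\varepsilon)^nr_0 .$$

*If $\varepsilon>\varepsilon_n$, then some residual network of depth $n$ has $\mu_n(x)=\mu_n(x^*)$ for two distinct inputs.*

The proof is in Appendix C.

**Remark.** Deterministic residual networks are bi-Lipschitz at every depth if each residual branch has Lipschitz constant below $1$ (Behrmann et al., 2019; Liu et al., 2020). Here the thresholds $1,\,1/\sqrt2,\dots$ decrease to $1/2$. The skip connection carries only the mean, so information that has moved into the variance can be erased by the next layer. Injectivity at all depths is guaranteed exactly when $\varepsilon\le1/2$, that is, when $\kappa\le\ell^2/(16\sigma^2a^2)$.

## 4. Discussion & Conclusion

The KL term in the training objective of a DistGP layer determines exactly how far the layer can separate two predictive distributions. This replaces a local Lipschitz estimate by an optimal global one. It also turns a sufficient condition for collapse of the prior into sharp thresholds for trained networks. The extremal posteriors are Gaussian with two inducing points, so richer variational families cannot separate a given pair of inputs any further at the same KL cost.

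The results are sharp over classes of posteriors, and a particular trained network may be much smoother than the worst case. When the KL divergence is spread over many inducing points, Proposition 5 can be much tighter than (4). Above the threshold of Proposition 7, collapse is avoidable but remains possible. We have not studied how imposing the constraint of Proposition 8 affects predictive accuracy.

## Appendix A. Proving the transport inequality and the layer bound

We write $h$ for differential entropy and begin with two consequences of the form of the Gaussian density.

**Entropy form of Theorem 1.** We have $\mathrm{KL}[\alpha\|\gamma]=-h(\alpha)+\frac12\mathbb E_\alpha|X|^2+\frac D2\log2\pi$. Suppose that $(X,X')$ is a $W_2$-optimal coupling of two laws with finite entropies and second moments, and that $\mathbb EX=0$. Theorem 1 then reads

$$h(X)+h(X')\le\mathbb E\langle X,X'\rangle+D\log2\pi.\tag{5}$$

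**Separating the means.** Suppose $\mathrm{KL}[\eta\|\gamma_\rho]<\infty$. Then $\eta$ has finite second moments. Let $m_1,m_2$ be its marginal means and $\bar\eta$ its centred translate. Expanding the quadratic form in the density of $\gamma_\rho$ gives

$$\mathrm{KL}[\eta\|\gamma_\rho]=\mathrm{KL}[\bar\eta\|\gamma_\rho]+\frac{|m_1+m_2|^2}{4(1+\rho)}+\frac{|m_1-m_2|^2}{4(1-\rho)}.\tag{6}$$

### Proof of Theorem 4

For $\rho=0$, apply Theorem 1 and $\mathrm{KL}[\eta\|\gamma\otimes\gamma]\ge\mathrm{KL}[\alpha\|\gamma]+\mathrm{KL}[\beta\|\gamma]$.

For $\rho>0$, we fix the marginals and show that the minimum of $(1-\rho^2)\mathrm{KL}[\eta\|\gamma_\rho]$ over couplings is nonincreasing in $\rho$. Differentiating an entropic cost in its parameter follows Conforti and Tamanini (2021). The covariance formula in Step 2 is standard and is used, for example, by Chewi and Pooladian (2023). The sign of the derivative will come from applying (5) to $X$ and a rescaled conditional mean of $Y$.

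In Steps 1–3, $\alpha$ and $\beta$ are compactly supported with finite entropies, and $\alpha$ is centred.

**Step 1: the rescaled cost.** For a coupling $\eta$ of $\alpha,\beta$, put

$$\chi(\eta)=\mathbb E_\eta\langle X,Y\rangle,\qquad V=\mathbb E|X|^2+\mathbb E|Y|^2,\qquad \zeta(\rho)=D\log2\pi+\tfrac D2\log(1-\rho^2).$$

Then

$$J(\rho,\eta):=(1-\rho^2)\,\mathrm{KL}[\eta\|\gamma_\rho]=(1-\rho^2)\big[\zeta(\rho)-h(\eta)\big]+\tfrac V2-\rho\,\chi(\eta),\tag{7}$$

where $h(\eta)=h(\alpha)+h(\beta)-\mathrm{KL}[\eta\|\alpha\otimes\beta]$.

Minimizing $J(\rho,\cdot)$ is therefore the problem of Theorem 2 with $t=\rho/(1-\rho^2)$. Let $\eta_\rho$ be the minimizer and $E(\rho)$ the minimum. Comparison with the product coupling shows that $h(\eta_\rho)$ is finite. The optimal value in Theorem 2 is a finite-valued supremum of affine functions of $t$, so it is convex in $t$. It follows that $E$ is locally Lipschitz on $(0,1)$.

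**Step 2: an entropy bound for the minimizer.** We claim that

$$h(\eta_\rho)\le\zeta(\rho)+\frac D2+\frac{\chi(\eta_\rho)}{2\rho}.\tag{8}$$

Let $(X,Y)\sim\eta_\rho$. By Theorem 2, the conditional law of $Y$ given $X=x$ is

$$e^{t\langle x,y\rangle+\psi(y)-\Lambda(x)}\,\beta(dy),\qquad \Lambda(x)=\log\int e^{t\langle x,y\rangle+\psi(y)}\,\beta(dy).$$

The function $\Lambda$ is finite for $\alpha$-almost every $x$. Since $\beta$ has compact support, $\Lambda$ is finite and smooth on all of $\mathbb R^D$. Set $T=\nabla\Lambda/(\rho t)$. Differentiation under the integral gives

$$T(x)=\frac{\mathbb E[Y\mid X=x]}{\rho},\qquad \nabla T(x)=\frac{\operatorname{Cov}(Y\mid X=x)}{1-\rho^2}.$$

The conditional laws are absolutely continuous, so $\nabla T$ is positive definite everywhere. Thus $T$ is the gradient of a smooth strictly convex function and a diffeomorphism onto its image. Moreover, $\log\det\nabla T$ is bounded on the support of $\alpha$. By change of variables,

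$$h(T(X))=h(X)+\mathbb E\log\det\nabla T(X),$$

and this quantity is finite.

Gaussians maximize entropy for a given covariance, so

$$h(Y\mid X)\le\tfrac D2\log\big(2\pi e(1-\rho^2)\big)+\tfrac12\,\mathbb E\log\det\nabla T(X).$$

Adding $h(X)$ gives

$$h(\eta_\rho)\le\tfrac D2\log\big(2\pi e(1-\rho^2)\big)+\tfrac12\big[h(X)+h(T(X))\big].\tag{9}$$

The coupling $(X,T(X))$ is $W_2$-optimal because $T$ is the gradient of a convex function (Villani, 2003, Theorem 2.12). Also, $\mathbb E\langle X,T(X)\rangle=\chi(\eta_\rho)/\rho$. By (5), the bracket in (9) is at most $\chi(\eta_\rho)/\rho+D\log2\pi$. This proves (8).

**Step 3: monotonicity.** Let $\rho$ be a point at which $E$ is differentiable. The smooth function $J(\cdot,\eta_\rho)$ lies above $E$ and touches it at $\rho$, so the two derivatives agree there. By (7) and (8),

$$E'(\rho)=2\rho\big[h(\eta_\rho)-\zeta(\rho)\big]-D\rho-\chi(\eta_\rho)\le0 .$$

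Since $E$ is locally Lipschitz, it is nonincreasing.

Let $\chi_{\max}$ be the maximum of $\chi$ over couplings. From (7) and $h(\eta)\le h(\alpha)+h(\beta)$,

$$E(\rho)\ge(1-\rho^2)\big[\zeta(\rho)-h(\alpha)-h(\beta)\big]+\tfrac V2-\rho\,\chi_{\max}.$$

As $\rho\uparrow1$, the right side tends to $V/2-\chi_{\max}=\frac12W_2^2(\alpha,\beta)$. By monotonicity, $E(\rho)\ge\frac12W_2^2(\alpha,\beta)$ for every $\rho\in(0,1)$. This is the required inequality.

**Step 4: removing compact support.** We may assume $\mathrm{KL}[\eta\|\gamma_\rho]<\infty$. Condition $\eta$ on the ball of radius $R$. As $R\to\infty$, the conditioned measures converge to $\eta$ in $W_2$. Their KL divergences converge to that of $\eta$ by dominated convergence.

Now translate the first coordinate so that its mean is zero. The translation tends to zero, so both convergences are preserved, the second by (6). The resulting marginals have compact support and finite KL divergence from $\gamma$, and hence finite entropy. Apply Step 3 and let $R\to\infty$.

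Optimality of the constant follows from the example below with $\Delta=0$. ∎

### Proof of Theorem 3

Under $P$, the pair $(f(\mu),f(\nu))/\sigma$ has law $\gamma_\rho$. Let $\eta$ be its law under $Q$. We use data processing, then (6), then Theorem 4 for $\bar\eta$:

$$\mathrm{KL}[Q\|P]\ge\mathrm{KL}[\eta\|\gamma_\rho]\ge\frac{w^2}{2\sigma^2(1-\rho^2)}+\frac{|\Delta|^2}{4\sigma^2(1-\rho)} .$$

This is (3).

For the converse, place the inducing points at $\mu,\nu$ and choose $\tau\ge1$ with $\sigma(\tau-\tau^{-1})=w$. Give channel $d$ the inducing mean $(\Delta_d/2,-\Delta_d/2)$. Give the first channel the covariance $S$ and all other channels the covariance $K_{uu}$, where

$$S=\sigma^2\begin{pmatrix}\tau^2&\rho\\ \rho&\tau^{-2}\end{pmatrix},\qquad K_{uu}=\sigma^2\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$

This posterior realizes $(\Delta,w)$. Since $\det S=\det K_{uu}$, the covariances contribute

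$$\tfrac12\big(\operatorname{tr}(K_{uu}^{-1}S)-2\big)=\frac{(\tau-\tau^{-1})^2}{2(1-\rho^2)}=\frac{w^2}{2\sigma^2(1-\rho^2)}$$

to the KL divergence. By (6), the means contribute $|\Delta|^2/(4\sigma^2(1-\rho))$. So equality holds in (3).

For $\rho<1$, (4) follows from $1-\rho^2\le2(1-\rho)$ and $1-\rho\le W_2^2(\mu,\nu)/\ell^2$. For $\rho=1$, we have $f(\mu)=f(\nu)$ almost surely under $P$, and hence under $Q$.

Finally, take $w=0$ and $|\Delta|^2=4\sigma^2\kappa(1-\rho)$ in the example, and let $\nu\to\mu$ among diagonal Gaussians. The ratio of output to input distance tends to $2\sigma\sqrt\kappa/\ell$. ∎

## Appendix B. Proving the bounds for sparse Gaussian layers and affine operators

### Proof of Proposition 5

The predictive mean has squared norm $m^\top K_{uu}^{-1}m$ in the reproducing kernel Hilbert space of $k$. The function $k(\mu,\cdot)-k(\nu,\cdot)$ has squared norm $2\sigma^2(1-\rho)$. Cauchy–Schwarz gives the bound on $\Delta$.

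For the bound on $w$, we may assume $\rho<1$ and rescale to $\sigma=1$. Write the prior and predictive covariances at $(\mu,\nu)$ as

$$G=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad \Sigma=\begin{pmatrix}s^2&z\\ z&t^2\end{pmatrix},\qquad s,t\ge0 .$$

Then $w=|s-t|$. With $H=K_{fu}K_{uu}^{-1}$, formula (2) reads $\Sigma=(G-HK_{uu}H^\top)+HSH^\top$. The first term is positive semidefinite, and $\lambda_-K_{uu}\preceq S\preceq\lambda_+K_{uu}$. Since $\lambda_-\le1\le\lambda_+$, we get $\lambda_-G\preceq\Sigma\preceq\lambda_+G$.

Let $p\ge q\ge0$ be the square roots of the eigenvalues of $G^{-1}\Sigma$. Then $p-q\le\sqrt{\lambda_+}-\sqrt{\lambda_-}$. Computing the trace and determinant gives

$$(1-\rho^2)(p-q)^2=s^2+t^2-2\Big(\rho z+\sqrt{1-\rho^2}\,\sqrt{s^2t^2-z^2}\Big)\ge(s-t)^2 .$$

The last step is Cauchy–Schwarz in $\mathbb R^2$, with equality when $z=\rho st$. This proves the bound on $w$. The Lipschitz bound follows from $1-\rho^2\le2(1-\rho)\le2W_2^2(\mu,\nu)/\ell^2$.

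For attainment, use the inducing points $\mu,\nu$ and take $m$ proportional to $(1,-1)$. This gives equality for $\Delta$. Take $S=\Sigma$ with

$$z=\rho st,\qquad st=\sqrt{\lambda_+\lambda_-},\qquad s-t=\sqrt{1-\rho^2}\,\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big).$$

Then $pq=\sqrt{\lambda_+\lambda_-}$ and $p-q=\sqrt{\lambda_+}-\sqrt{\lambda_-}$. Hence $K_{uu}^{-1}S$ has the prescribed eigenvalues, and equality holds for $w$. ∎

### Proof of Proposition 6

If the input standard deviations are $s$, the $i$-th output standard deviation is $\tilde s_i=(\sum_cA_{ic}^2s_c^2)^{1/2}$. By the reverse triangle inequality,

$$|\tilde s-\tilde s'|^2\le\sum_c\Big(\sum_iA_{ic}^2\Big)(s_c-s_c')^2\le\|A\|^2\,|s-s'|^2 .$$

Also $|Am-Am'|\le\|A\|\,|m-m'|$, which gives the upper bound. Equality holds when $s=s'$ and $m-m'$ is a top right singular vector of $A$. ∎

## Appendix C. Deriving the collapse and bi-Lipschitz thresholds

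**A one-step estimate.** Put $\delta_j=m_j(x)-m_j(x^*)$ and $e_j=\delta_j-B_j\delta_{j-1}$. Let $v_j$ be the difference between the vectors of standard deviations of $\mu_j(x)$ and $\mu_j(x^*)$. Then $Nr_j^2=|\delta_j|^2+|v_j|^2$.

Let $d_i$ be the Wasserstein-2 distance between the two pre-activations at position $i$. Proposition 6 gives $\sum_id_i^2\le Na^2r_{j-1}^2$.

Moment matching does not increase $W_2$. Indeed, under any coupling, each coordinate satisfies

$$\mathbb E(X-Y)^2\ge(\mathbb EX-\mathbb EY)^2+(\operatorname{sd}X-\operatorname{sd}Y)^2 .$$

Applying the first bound of (4) at each position, and then Jensen's inequality, we obtain

$$\frac{|e_j|^2+|v_j|^2}{N}\le\frac{4\sigma^2\kappa}{N}\sum_{i=1}^N\big(1-e^{-d_i^2/\ell^2}\big)\le4\sigma^2\kappa\big(1-e^{-a^2r_{j-1}^2/\ell^2}\big)\le\varepsilon^2r_{j-1}^2 .\tag{10}$$

### Proof of Proposition 7

(i) Since $(\delta_j,v_j)=(B_j\delta_{j-1},0)+(e_j,v_j)$, estimate (10) gives $r_j\le\Phi(r_{j-1})$. The function $\Phi$ is nondecreasing, so $r_n\le R_n$.

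For equality, take one channel, $A_j=aI$ and $B_j=bI$. Take two spatially constant inputs whose values differ by $r_0$. Suppose that after layer $j-1$ the variances agree and the means differ by $R_{j-1}>0$ at every position. Choose $Q_j$ from Theorem 3 with

$$w=0,\qquad \Delta=2\sigma\sqrt{\kappa\big(1-e^{-a^2R_{j-1}^2/\ell^2}\big)} .$$

Its KL divergence is $\kappa$. After layer $j$ the variances again agree, and the means differ by $R_j$. If $R_{j-1}=0$, any admissible choice of $Q_j$ works. Neither argument requires the parameters to be the same in different layers.

(ii) The bound $\Phi(r)\le(b+\varepsilon)r$ gives the geometric estimate. If $\kappa=0$, then $R_n=b^nr_0$.

Now let $\kappa>0$, so that $\Phi(r)<(b+\varepsilon)r$ for all $r>0$. If $b+\varepsilon\le1$, then $R_n$ decreases to a fixed point of $\Phi$, which must be $0$. Near zero,

$$\Phi(r)=(b+\varepsilon)r-\frac{\varepsilon a^2}{4\ell^2}\,r^3+O(r^5).$$

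If $b+\varepsilon>1$, choose $r_*\in(0,r_0]$ with $\Phi(r_*)\ge r_*$. Monotonicity gives $R_n\ge r_*$ for all $n$, so the network constructed in (i) does not collapse. If $b+\varepsilon=1$, the expansion gives $R_{n+1}^{-2}-R_n^{-2}\to\varepsilon a^2/(2\ell^2)$. Summing yields the stated asymptotics.

(iii) For pre-activations with $\rho<1$, the vector $(f(\mu)-f(\nu))/(\sigma\sqrt{2(1-\rho)})$ has law $\gamma$ under the prior. By data processing and Talagrand's inequality, its $L^2$ norm under $Q_n$ is at most $\sqrt D+\sqrt{2\kappa}$, where $D$ bounds the widths. When $\rho=1$ the increment vanishes.

Put $Z_n=u_n(x)-u_n(x^*)$. Summing over positions and adding the mean function gives $\mathbb E|Z_n|^2=O(r_{n-1}^2)$, which is $O(1/n)$ by (ii). The vector $Z_n$ is Gaussian, so $\mathbb E|Z_n|^4\le3(\mathbb E|Z_n|^2)^2=O(n^{-2})$. Hence $\sum_n|Z_n|^4<\infty$ almost surely, and $Z_n\to0$. ∎

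### Proof of Proposition 8

Put $\theta=\pi/(n+2)$. For $\varepsilon=\varepsilon_n$, the recursion for $c_j$ is solved by

$$\hat c_j=\frac{\sin((j+2)\theta)}{2\cos\theta\,\sin((j+1)\theta)},\qquad 0\le j\le n .$$

This follows from $2\cos\theta\sin((j+1)\theta)=\sin((j+2)\theta)+\sin(j\theta)$. We have $\hat c_j\in(0,1]$ for $j<n$, and $\hat c_n=0$.

**Below the threshold.** If $\varepsilon<\varepsilon_n$, induction gives $c_j>\hat c_j\ge0$ for $1\le j\le n$. The upper bound on $r_n$ is Proposition 7 with $b=1$.

For the lower bound, put $g_j=|\delta_j|/\sqrt N$ and $s_j=|v_j|/\sqrt N$, so that $r_j^2=g_j^2+s_j^2$. Since $B_j=I$, estimate (10) gives

$$(g_j-g_{j-1})^2+s_j^2\le\varepsilon^2r_{j-1}^2 .$$

We show by induction that $g_j>0$ and $g_j^2\ge c_jr_j^2$. This holds for $j=0$, because $s_0=0$.

Suppose it holds for $j-1$. Then the point $(g_j,s_j)$ lies within distance $\varepsilon g_{j-1}/\sqrt{c_{j-1}}=\sqrt{1-c_j}\,g_{j-1}$ of $(g_{j-1},0)$. In particular,

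$$g_j\ge\big(1-\sqrt{1-c_j}\big)\,g_{j-1}>0.\tag{11}$$

The distance from $(g_{j-1},0)$ to the line through the origin and $(g_j,s_j)$ equals $g_{j-1}s_j/r_j$. It is at most the distance between the two points. Hence $s_j^2\le(1-c_j)r_j^2$, which completes the induction. Iterating (11) and using $r_n\ge g_n$ proves the lower bound.

**Above the threshold.** Take one channel, $A_j=aI$, and two spatially constant inputs whose values differ by $g_0>0$. We construct layers whose mean and standard deviation differences are

$$g_j=\hat c_j\,g_{j-1},\qquad s_j=\sqrt{\hat c_j(1-\hat c_j)}\;g_{j-1}.$$

These values satisfy $r_j^2=\hat c_jg_{j-1}^2$ and $g_j^2=\hat c_jr_j^2$. Thus $0<r_j\le g_0$ for $j<n$, and $r_n=0$.

Layer $j$ must realize $\Delta=g_j-g_{j-1}$ and $w=s_j$, for which

$$\Delta^2+w^2=(1-\hat c_j)\,g_{j-1}^2=\varepsilon_n^2r_{j-1}^2 .$$

By Theorem 3 and $1-\rho^2\le2(1-\rho)$, a sparse Gaussian posterior does so with

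$$\mathrm{KL}[Q_j\|P_j]\le\frac{\varepsilon_n^2r_{j-1}^2}{2\sigma^2\big(1-e^{-2a^2r_{j-1}^2/\ell^2}\big)} .$$

As $g_0\to0$, the right side tends to $\varepsilon_n^2\ell^2/(4\sigma^2a^2)$. This limit is less than $\kappa$ because $\varepsilon>\varepsilon_n$. For small $g_0$, all $n$ layers are therefore admissible, and $\mu_n(x)=\mu_n(x^*)$. ∎
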